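\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dx}{d_{\mathsf X}}
\newcommand{\du}{d_{\mathsf U}}
\newcommand{\FI}{\mathbf{FI}}
\newcommand{\ER}{\mathbf{Err}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cost}{\mathsf{cost}}
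\newcommand{\loja}{\mathsf{Loja}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE\bf A Short Proof of the Excess Cost Bound for\\ Control-Oriented Identification of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is identified in order to design a controller, experiments should concentrate on the parameters that matter for control. Lee, Ziemann, Pappas and Matni made this principle quantitative for dynamics that are nonlinear in the unknown parameter. They bounded the excess cost of an active learning algorithm by the value of an optimal design problem divided by the number of episodes. Their proof combines lower isometry, offset martingale complexity, a finite sample delta method and self-normalized martingales. We give a short, self-contained proof that needs none of these. The least squares loss is written exactly as a linear term plus a quadratic form whose matrix is bounded and Lipschitz on the whole parameter space. A single uniform law of large numbers for this matrix both localizes and linearizes the estimator. The argument recovers the full theorem, with a smaller constant and under a weaker identifiability condition.
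\end{abstract}

\section{Introduction}

A common way to control an unknown system is to run experiments, fit a model, and optimize a controller for the fitted model. The quality of that controller depends on which experiments were run. Finite sample accounts of this dependence were given for linear systems by \citet{wagenmaker2021}, and for nonlinear systems that are linear in the parameters by \citet{wagenmaker2023}. In both, the governing quantity is the trace of a cost Hessian times an inverse information matrix.

\citet{lee2024} extended the upper bound to smooth models that are nonlinear in the parameters, using an algorithm they call \texttt{ALCOI}. The difficulty is that least squares is then nonconvex and has no closed form. Their analysis treats it in two separate stages. Consistency comes from the framework of \citet{ziemann2022}: hypercontractivity, a lower isometry over a star hull, and an offset martingale complexity. The sharp rate then comes from expanding the optimality condition, bounding four remainder terms, perturbing a matrix inverse, concentrating an empirical covariance, and applying a self-normalized martingale inequality. Four covering arguments are used along the way.

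We show that the two stages follow from one elementary estimate about averages over independent episodes.

\subsection{Contribution}

We give a new proof of the main theorem of \cite{lee2024}, for the same algorithm.

\begin{theorem}[Main Result, Informal]
After a polynomial burn-in, the controller that \texttt{ALCOI} returns from $N$ episodes satisfies, with probability at least $1-\delta$,
\[
\mathsf{excess\ cost}\ \lesssim\ \frac{\log(1/\delta)}{N}\ \inf_{\mathsf{experiments}}\ \trace\big(\mathsf{regularized\ cost\ Hessian}\times\mathsf{Fisher\ information}^{-1}\big).
\]
\end{theorem}

The proof rests on an identity. If $\Delta$ is the parameter error, the squared loss of one episode is, after scaling and subtracting its value at $\Delta=0$,
\begin{equation}\label{eq:identity}
\ell(\Delta)=\Delta^\top\Gamma(\Delta)\Delta-2s^\top\Delta .
\end{equation}
Here $s$ is the score, and the random matrix $\Gamma(\Delta)$ is bounded and Lipschitz however large $\Delta$ is. One net therefore shows that the sample mean of $\Gamma$ is uniformly close to its expectation. On that event, comparing the estimator with $\Delta=0$ proves consistency, and comparing it with the Newton step proves the sharp rate. The only concentration inequality needed is a Bernstein bound for independent vectors, which we prove. Dependence within an episode enters only when we compute means and a covariance.

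The shorter argument also gives slightly more. The factor $2+4\log(4/\delta)$ of \cite{lee2024} becomes $\log(4/\delta)$ as the tuning parameters tend to zero, and the identifiability exponent may be any $\alpha\in(0,\frac12]$ in place of $\alpha\in(\frac14,\frac12]$.

\subsection{Related Work}

\paragraph{Identification \& Control}
The problem, the algorithm and the theorem are due to \citet{lee2024}. The reduction from excess cost to weighted parameter error, and its proof by differentiating the trajectory density, come from \cite{wagenmaker2023,lee2024}. Appendix~\ref{app:smooth} is a condensed version of their argument. Among later works, \citet{wang2025} use the identification results of \cite{ziemann2022,lee2024} to bound regret, and \citet{lee2026} prove lower bounds of the same Hessian and Fisher form for linear quadratic Gaussian control. We know of no other proof of the theorem treated here.

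\paragraph{Finite Sample Parameter Recovery}
\citet{shekhtman2025} analyze maximum likelihood from independent trajectories by Hellinger localization, and obtain nearly optimal bounds in the Fisher norm. Converting a Fisher norm bound to a control-weighted norm replaces the trace above by the dimension times the largest eigenvalue, so this does not give the theorem. For linear systems, \citet{zhou2026} obtain parameter error bounds that nearly match the central limit theorem.

\paragraph{Classical Tools}
The individual devices we use are old. Uniform laws of large numbers for nonlinear least squares go back to \citet{jennrich1969}. Comparing an estimator with the minimizer of a quadratic approximation is a standard route to asymptotic normality; see \cite[Ch.~VII]{pollard1984} and \cite[Thm.~5.23]{vaart1998}. Finite sample expansions of this kind appear in \citet{spokoiny2012} and \citet{kuchibhotla2018}. The vector Bernstein inequality and its proof through $\cosh\norm{\cdot}$ are due to \citet{pinelis1986} and \citet{pinelis1994}. What we add is the observation that, through \eqref{eq:identity}, these devices handle the global and local analyses together, with a burn-in that is polylogarithmic in the size of the parameter set.

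\medskip
\noindent\textbf{Notation:}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the operator norm of a matrix or tensor, and $\norm{x}_A^2=x^\top Ax$. The semidefinite order is $\preceq$, the $i$th derivative is $D^i$, and $\calB(x,r)$ is a closed Euclidean ball. We set $\trace(A\calI^{-1})=\infty$ if $\calI$ is singular. The symbol $\poly(\cdot)$ stands for a universal polynomial with nonnegative coefficients, which may change between occurrences. The coefficients and degree of $\poly_\alpha(\cdot)$ may depend on $\alpha$.

\section{Problem Formulation}

We work in the setting of \cite{lee2024}. An episode starts at $X_1=0$ and follows
\begin{equation}\label{eq:dyn}
X_{t+1}=f(X_t,U_t;\phi^\star)+W_t,\qquad t=1,\dots,T,
\end{equation}
with $X_t\in\R^{\dx}$, $U_t\in\R^{\du}$ and independent noise $W_t\sim\calN(0,\sigma_w^2I)$. The map $f$ is known. The parameter $\phi^\star\in\R^{d_\phi}$ is unknown, and $\norm{\phi^\star}\le B-1$.

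A policy chooses $U_t$ as a measurable function of $X_{1:t}$ and, if it is randomized, of a seed drawn afresh in each episode independently of the noise. Let $\E_\pi^\phi$ denote expectation when policy $\pi$ is run on the system with parameter $\phi$. The control objective is
\[
\calJ(\pi,\phi)=\E_\pi^\phi\Big[\sum_{t=1}^Tc_t(X_t,U_t)+c_{T+1}(X_{T+1})\Big].
\]
The learner runs $N$ episodes with policies from an exploration class $\Pi_{\exp}$, which is closed under choosing at random between two of its members at the start of an episode. It then outputs a controller from a class $\Pi^\star=\{\pi^\theta:\theta\in\R^{d_\theta}\}$ of deterministic policies.

\subsection{Certainty Equivalent Control}

From $K$ episodes, indexed by $k$, the learner computes
\begin{equation}\label{eq:ls}
\hat\phi\in\argmin_{\norm{\phi}\le B}\ \sum_{k=1}^K\sum_{t=1}^T\norm{X_{t+1}^k-f(X_t^k,U_t^k;\phi)}^2 .
\end{equation}
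The certainty equivalent controller for a model $\phi$ is $\pi^\star(\phi)=\pi^{\theta^\star(\phi)}$, where $\theta^\star(\phi)\in\argmin_\theta\calJ(\pi^\theta,\phi)$. Its cost on the system with parameter $\psi$ is written $\calJ_\psi(\phi)=\calJ(\pi^\star(\phi),\psi)$. All selections of minimizers are taken to be measurable.

\begin{definition}
The model-task Hessian, the Fisher information and the prediction error are
\begin{align*}
\calH(\psi)&=\nabla_\phi^2\calJ_\psi(\phi)\big|_{\phi=\psi},\\
\FI^\pi(\phi)&=\sigma_w^{-2}\,\E_\pi^\phi\sum_{t=1}^TD_\phi f(X_t,U_t;\phi)^\top D_\phi f(X_t,U_t;\phi),\\
\ER_\pi(\phi)&=T^{-1}\,\E_\pi^{\phi^\star}\sum_{t=1}^T\norm{f(X_t,U_t;\phi)-f(X_t,U_t;\phi^\star)}^2 .
\end{align*}
A policy $\pi$ is $(C_{\loja},\alpha)$-Lojasiewicz if $\norm{\phi-\phi^\star}\le C_{\loja}\ER_\pi(\phi)^\alpha$ whenever $\norm\phi\le B$.
\end{definition}

\subsection{Assumptions}

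Each condition below is implied by its counterpart in \cite{lee2024}. That paper also assumes fourth derivatives, a uniform bound on $f$, and $\alpha>\frac14$, none of which we use. The first four conditions concern smoothness.

\begin{assumption}[Dynamics]\label{as:dyn}
The map $f$ is three times differentiable in $(u,\phi)$, and $\norm{D_\phi^iD_u^jf}\le L_f$ everywhere for $1\le i+j\le3$.
\end{assumption}

\begin{assumption}[Controllers]\label{as:pol}
For each $t$ and $x_{1:t}$, the first three derivatives of $\theta\mapsto\pi_t^\theta(x_{1:t})$ exist and have norm at most $L_\theta$.
\end{assumption}

\begin{assumption}[Costs]\label{as:cost}
The first three derivatives of $c_t(x,u)$ in $u$ exist and have norm at most $L_{\cost}$. For some $r_{\cost}>0$, the total cost of an episode has second moment at most $L_{\cost}$ under $\E_\pi^\phi$, for all $\pi\in\Pi^\star$ and $\phi\in\calB(\phi^\star,r_{\cost})$.
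\end{assumption}

\begin{assumption}[Synthesis]\label{as:ce}
For some $r_\theta>0$, the first three derivatives of $\theta^\star(\cdot)$ exist on $\calB(\phi^\star,r_\theta)$ and have norm at most $L_{\pi^\star}$.
\end{assumption}

The last two conditions say that $\phi^\star$ can be identified globally and locally.

\begin{assumption}[Identifiability]\label{as:loja}
The learner is given a $(C_{\loja},\alpha)$-Lojasiewicz policy $\pi^0\in\Pi_{\exp}$ with $\alpha\in(0,\frac12]$.
\end{assumption}

\begin{assumption}[Excitation]\label{as:pe}
Some $\pi\in\Pi_{\exp}$ has $\FI^\pi(\phi^\star)\succeq\mu I$ with $\mu>0$.
\end{assumption}

\section{Algorithm and Main Result}

We begin with the deterministic facts that connect control to identification. They are versions of results in \cite{wagenmaker2023,lee2024}. Let $r_0=\min\{r_{\cost},r_\theta\}$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:dyn}--\ref{as:ce} there is a constant $C_0=\poly(T,\dx,L_f,L_\theta,L_{\cost},L_{\pi^\star},\sigma_w^{-1})$ such that, whenever $\norm{\phi-\phi^\star}<r_0$ and $\pi\in\Pi_{\exp}$,
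\begin{align}
\calJ_{\phi^\star}(\phi)-\calJ_{\phi^\star}(\phi^\star)&\le\tfrac12\norm{\phi-\phi^\star}_{\calH(\phi^\star)}^2+C_0\norm{\phi-\phi^\star}^3,\label{eq:cost}\\
\norm{\calH(\phi)-\calH(\phi^\star)}&\le C_0\norm{\phi-\phi^\star},\label{eq:Hlip}\\
\norm{\FI^\pi(\phi)-\FI^\pi(\phi^\star)}&\le C_0\norm{\phi-\phi^\star}.\label{eq:Flip}
\end{align}
\end{lemma}

In view of \eqref{eq:cost}, we need the least squares error in a weighted norm. To shorten the burn-in conditions, write
\[
\mathsf p=\big(T,\ \dx,\ d_\phi,\ L_f,\ \sigma_w,\ \sigma_w^{-1},\ C_{\loja},\ \log B,\ \log\tfrac1\delta\big).
\]

\begin{theorem}\label{thm:id}
Let Assumption~\ref{as:dyn} hold, and let $\hat\phi$ solve \eqref{eq:ls} for $K$ independent episodes of a $(C_{\loja},\alpha)$-Lojasiewicz policy $\pi$ with $\alpha\in(0,\frac12]$. Fix $\delta\in(0,\frac14]$ and $r,\zeta\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
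\item If $K\ge\poly_\alpha(\mathsf p,1/r)$, then $\norm{\hat\phi-\phi^\star}\le r$ with probability at least $1-\delta$.
\item Let $A\succeq aI\succ0$ and suppose $V=\trace(A\,\FI^\pi(\phi^\star)^{-1})$ is finite. If $K\ge\poly_\alpha(\mathsf p,1/r,1/a,V,1/\zeta)$, then with probability at least $1-3\delta$,
\[
\norm{\hat\phi-\phi^\star}\le r\qquad\text{and}\qquad\norm{\hat\phi-\phi^\star}_A^2\le2(1+\zeta)^3\,\frac{V}{K}\log\frac1\delta .
\]
\end{enumerate}
\end{theorem}

These two statements single out a design objective. For a regularization level $\nu\ge0$, let
\[
V^\pi(\phi)=\trace\big((\calH(\phi)+\nu I)\,\FI^\pi(\phi)^{-1}\big),\qquad V^\star=\inf_{\pi\in\Pi_{\exp}}V^\pi(\phi^\star).
\]
Algorithm~\ref{alg} minimizes this objective at a coarse estimate of $\phi^\star$. If the coarse estimate is so poor that line~2 is undefined, any policy may be chosen there.

\begin{algorithm}[h]
\caption{$\texttt{ALCOI}(\pi^0,\Pi_{\exp},\Pi^\star,N,\gamma,\nu,\varepsilon)$, from \cite{lee2024}}\label{alg}
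\begin{algorithmic}[1]
\State Run $\pi^0$ for $\lfloor\gamma N\rfloor$ episodes, and let $\hat\phi^-$ solve \eqref{eq:ls} on these episodes.
\State Choose $\pi_{\exp}\in\Pi_{\exp}$ with $V^{\pi_{\exp}}(\hat\phi^-)\le(1+\varepsilon)\inf_{\pi\in\Pi_{\exp}}V^\pi(\hat\phi^-)$.
\State Let $\pi_{\mix}$ follow $\pi^0$ for a whole episode with probability $\gamma$, and $\pi_{\exp}$ otherwise.
\State Run $\pi_{\mix}$ for $\lfloor(1-\gamma)N\rfloor$ new episodes, and let $\hat\phi^+$ solve \eqref{eq:ls} on these episodes.
\State Output $\hat\pi=\pi^\star(\hat\phi^+)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{as:dyn}--\ref{as:pe} hold. Let $\nu\ge0$ satisfy $a\triangleq\lambda_{\min}(\calH(\phi^\star))+\nu>0$, and let $\varepsilon,\gamma\in(0,\frac12)$, $\delta\in(0,\frac14]$ and $\rho\in(0,1]$. If
\begin{equation}\label{eq:burn}
N\ge\poly_\alpha\Big(\mathsf p,\ L_\theta,\ L_{\cost},\ L_{\pi^\star},\ \frac1{r_{\cost}},\ \frac1{r_\theta},\ \frac1\mu,\ \frac1a,\ \norm{\calH(\phi^\star)},\ \nu,\ \frac1\gamma,\ \frac1\rho\Big),
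\end{equation}
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\calJ(\hat\pi,\phi^\star)-\calJ_{\phi^\star}(\phi^\star)\le\frac{(1+\rho)(1+\varepsilon)}{(1-\gamma)^2}\,\log\Big(\frac4\delta\Big)\,\frac{V^\star}{N}.
\end{equation}
In particular, taking $\rho=1$ gives, for every $\xi\ge0$,
\begin{equation}\label{eq:orig}
\calJ(\hat\pi,\phi^\star)-\calJ_{\phi^\star}(\phi^\star)\le(1+4\gamma)(1+\varepsilon)(1+\xi)\Big(2+4\log\frac4\delta\Big)\frac{V^\star}{N}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:orig} is the conclusion of \cite[Thm.~3.2]{lee2024}. There, $\xi$ is a positive multiple of a free parameter $\beta$, and $1/\beta$ and $\log N$ enter the burn-in. Since we allow $\xi=0$ with a burn-in free of both, every admissible $\beta$ is covered.

In three places we follow what the proof in \cite{lee2024} uses, where the printed statement differs. First, their pseudocode omits $\nu I$ from the design step, although their equation~(13) and their proof include it. Second, their burn-in omits $L_\theta$, on which their smoothness constants depend. Third, it lists $r_{\cost}$ and $r_\theta$ where the reciprocals are needed, since the estimates must fall inside balls of these radii.

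We do not reproduce every intermediate estimate of \cite{lee2024}. That paper has a faster consistency rate than our argument for Theorem~\ref{thm:id}(a) provides. Its identification bound also multiplies $\log(1/\delta)$ by an operator norm, where we have a trace. Neither refinement appears in its main theorem, which leaves the degree of the burn-in unspecified and bounds the operator norm by the trace.

\section{Proof Sketch}

The appendices contain the complete proof. It has four steps. A bar denotes an average over episodes, and $\hat\Delta=\hat\phi-\phi^\star$.

\begin{enumerate}[leftmargin=*]
\item \emph{One uniform estimate.} The loss is a squared prediction error minus a noise term. We apply Taylor's formula with integral remainder to first order inside the square, and to second order in the noise term. This gives \eqref{eq:identity} with a matrix $\Gamma$ built only from the noise and from derivatives of $f$. The loss and its Hessian both contain the prediction error itself, which can grow with $\norm\Delta$, but $\Gamma$ does not. A net then shows that $\bar\Gamma-\E\Gamma$ and $\bar s$ are small, and $B$ affects only the size of the net.
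\item \emph{Comparison with zero.} We have $\bar\ell(\hat\Delta)\le\bar\ell(0)=0$. The expected loss grows at least like $\norm\Delta^{1/\alpha}$, while the sampling error is a small multiple of $\norm\Delta^2+\norm\Delta$. Since $1/\alpha\ge2$, the error $\hat\Delta$ must be small.
\item \emph{Comparison with the Newton step.} Near zero, $\bar\Gamma$ is close to the Fisher information $\calI$. With $z=\calI^{-1}\bar s$, the inequality $\bar\ell(\hat\Delta)\le\bar\ell(z)$ gives $\norm{\hat\Delta}_A\le(1+\zeta)\norm z_A$. The vector $A^{1/2}z$ is an average of independent centered vectors whose mean squared norm is exactly $\trace(A\calI^{-1})$.
\item \emph{Design.} Replacing $\phi^\star$ by $\hat\phi^-$ changes the regularized Hessian, and the Fisher information of any competitive policy, by factors close to one in the semidefinite order. Hence $\pi_{\exp}$ is nearly optimal for the true system, and \eqref{eq:cost} completes the proof.
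\end{enumerate}

\section{Conclusions}

The excess cost bound for \texttt{ALCOI} follows from an exact quadratic form for the loss, one net, and two comparisons of loss values. The proof treats each episode as one sample, so it makes no attempt to obtain a good dependence of the burn-in on the horizon. Results in which longer episodes shorten the burn-in would need to use the structure within an episode, as in \cite{ziemann2022}.

\begin{thebibliography}{99}\small

\bibitem[Jennrich(1969)]{jennrich1969}
R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.}, 40(2):633--643, 1969.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
A.~K. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

\bibitem[Lee et~al.(2024)]{lee2024}
B.~D. Lee, I.~Ziemann, G.~J. Pappas, and N.~Matni. Active learning for control-oriented identification of nonlinear systems. In \emph{IEEE Conference on Decision and Control}, 2024. Numbering follows arXiv:2404.09030, version of August 2024.

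\bibitem[Lee et~al.(2026)]{lee2026}
B.~D. Lee, A.~Tsiamis, N.~Matni, M.~Morari, and J.~Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem[Pinelis and Sakhanenko(1986)]{pinelis1986}
I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 30(1):143--148, 1986.

\bibitem[Pollard(1984)]{pollard1984}
D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Shekhtman et~al.(2025)]{shekhtman2025}
E.~Shekhtman, Y.~Zhou, I.~Ziemann, N.~Matni, and S.~Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434, 2025.

\bibitem[Spokoiny(2012)]{spokoiny2012}
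V.~Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.}, 40(6):2877--2909, 2012.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wagenmaker et~al.(2021)]{wagenmaker2021}
A.~Wagenmaker, M.~Simchowitz, and K.~Jamieson. Task-optimal exploration in linear dynamical systems. In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Wagenmaker et~al.(2023)]{wagenmaker2023}
A.~Wagenmaker, G.~Shi, and K.~Jamieson. Optimal exploration for model-based RL in nonlinear systems. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.09210.

\bibitem[Wang et~al.(2025)]{wang2025}
J.~Wang, B.~D. Lee, I.~Ziemann, and N.~Matni. Logarithmic regret for nonlinear control. arXiv:2501.10261, 2025.

\bibitem[Zhou and Tu(2026)]{zhou2026}
Y.~Zhou and S.~Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

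\bibitem[Ziemann and Tu(2022)]{ziemann2022}
I.~Ziemann and S.~Tu. Learning with little mixing. In \emph{Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}

\appendix

\section{System Identification Results}\label{app:id}

Throughout the appendices, $n=T\dx$ and $L=\max\{1,\sqrt TL_f/\sigma_w\}$. In this appendix the policy $\pi$ is fixed, $\E=\E_\pi^{\phi^\star}$ and $\calI=\FI^\pi(\phi^\star)$. A bar denotes the average over $K$ independent copies.

\subsection{An Exact Quadratic Form for the Loss}

For one episode, stack the normalized noise and prediction errors into vectors in $\R^n$:
\[
w=\sigma_w^{-1}(W_t)_{t\le T},\qquad g(\Delta)=\sigma_w^{-1}\big(f(X_t,U_t;\phi^\star+\Delta)-f(X_t,U_t;\phi^\star)\big)_{t\le T}.
\]
Then $w\sim\calN(0,I_n)$ and $g(0)=0$, and Assumption~\ref{as:dyn} gives $\norm{D^ig}\le L$ for $i=1,2,3$. Let
\[
\ell(\Delta)=\norm{w-g(\Delta)}^2-\norm w^2=\norm{g(\Delta)}^2-2w^\top g(\Delta).
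\]
By \eqref{eq:dyn} and \eqref{eq:ls}, the error $\hat\Delta=\hat\phi-\phi^\star$ minimizes $\bar\ell$ over $\calD=\calB(-\phi^\star,B)$, and $\calD$ contains $\calB(0,1)$. Define
\[
s=Dg(0)^\top w,\quad S(\Delta)=\int_0^1Dg(\tau\Delta)\,d\tau,\quad R(\Delta)=2\int_0^1(1-\tau)\,\nabla^2(w^\top g)(\tau\Delta)\,d\tau,\quad\Gamma=S^\top S-R.
\]
Finally, let $M=L^2(1+\norm w)$ and $m=L^2(1+\sqrt n)$, so that $\E M\le m$.

\begin{lemma}\label{lem:rep}
The following hold for all $\Delta\in\R^{d_\phi}$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\ell(\Delta)=\Delta^\top\Gamma(\Delta)\Delta-2s^\top\Delta$.
\item $\norm s\le M$, $\norm{\Gamma(\Delta)}\le M$, and $\Gamma$ is $M$-Lipschitz.
\item $\E s=0$, $\ \E ss^\top=\E\Gamma(0)=\calI\preceq L^2I$, and $\Delta^\top\E\Gamma(\Delta)\Delta=T\sigma_w^{-2}\,\ER_\pi(\phi^\star+\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives $g(\Delta)=S(\Delta)\Delta$ and $2w^\top g(\Delta)=2s^\top\Delta+\Delta^\top R(\Delta)\Delta$, which proves (i).

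The map $S$ is bounded by $L$ and is $\frac L2$-Lipschitz, so $S^\top S$ is bounded by $L^2$ and is $L^2$-Lipschitz. The norms of $s$ and $R$, and the Lipschitz constant of $R$, are at most $L\norm w$. This proves (ii).

The noise $W_t$ is centered and independent of $(X_{1:t},U_{1:t},W_{1:t-1})$. Hence $\E s=0$ and $\E R(\Delta)=0$, and the terms of $\E ss^\top$ involving two different times vanish. So $\E ss^\top$ and $\E\Gamma(0)$ both equal $\E[Dg(0)^\top Dg(0)]=\calI$, and $\Delta^\top\E\Gamma(\Delta)\Delta=\E\norm{g(\Delta)}^2$. This proves (iii).
\end{proof}

\subsection{Concentration over Episodes}

The next lemma is a form of the vector Bernstein inequality of \cite{pinelis1986,pinelis1994}.

\begin{lemma}\label{lem:bern}
Let $Y$ be a centered random vector in a Euclidean space with $\norm Y\le b(1+\norm w)$. Let $x,\omega>0$ and $v=\E\norm Y^2+\omega$. If $K\ge\poly(b,n,x,1/\omega)$, then $\norm{\bar Y}^2\le2vx/K$ with probability at least $1-2e^{-x}$.
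\end{lemma}

\begin{proof}
Put $\lambda=\sqrt{2x/(Kv)}$. Since $v\ge\omega$, the burn-in ensures that $\lambda\le1/(2bn)$ and $54(2bn)^3\lambda\le\omega$. From $\norm w\le\sum_i|w_i|$ and Jensen's inequality, $\E e^{\norm Y/(bn)}\le e\,\E e^{|w_1|}\le9$. The inequalities $e^t\le1+te^t$ and $t^3\le6e^t$ for $t\ge0$ then give
\[
\E\big[\norm Y^2e^{\lambda\norm Y}\big]\le\E\norm Y^2+\lambda\,\E\big[\norm Y^3e^{\lambda\norm Y}\big]\le\E\norm Y^2+6(2bn)^3\lambda\,\E e^{\norm Y/(bn)}\le v .
\]
The function $u(y)=\cosh\norm y$ is smooth. The eigenvalues of its Hessian are $\cosh\norm y$ and $\sinh\norm y/\norm y$, both at most $u(y)$. Also $u(y+h)\le u(y)e^{\norm h}$. Since $\E Y=0$, Taylor's theorem shows that for every fixed $y$,
\[
\E u(y+\lambda Y)\le u(y)\Big(1+\tfrac12\lambda^2\,\E\big[\norm Y^2e^{\lambda\norm Y}\big]\Big)\le u(y)\,e^{\lambda^2v/2}.
\]
Adding the $K$ independent copies one at a time gives $\E u(\lambda K\bar Y)\le e^{K\lambda^2v/2}=e^x$. By Markov's inequality, the event $\lambda K\norm{\bar Y}>2x$ has probability at most $e^x/\cosh(2x)\le2e^{-x}$. This is the event $\norm{\bar Y}^2>2vx/K$.
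\end{proof}

\begin{lemma}\label{lem:ulln}
Let $\eta>0$. If $K\ge\poly(\mathsf p,1/\eta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\norm{\bar s}\le\eta\qquad\text{and}\qquad\sup_{\Delta\in\calD}\norm{\bar\Gamma(\Delta)-\E\Gamma(\Delta)}\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality, $\bar M\le2m/\delta$ with probability at least $1-\delta/2$. In that case $\bar\Gamma-\E\Gamma$ is $(3m/\delta)$-Lipschitz. Let $\calP$ be an $\frac{\eta\delta}{6m}$-net of $\calD$ with at most $(1+\frac{12Bm}{\eta\delta})^{d_\phi}$ points. It now suffices to bound $\bar s$, and $\bar\Gamma-\E\Gamma$ at each point of $\calP$, by $\eta/2$.

Apply Lemma~\ref{lem:bern} to $Y=s$ and to $Y=\Gamma(\Delta)-\E\Gamma(\Delta)$ for each $\Delta\in\calP$. Here matrices carry the Frobenius norm, which dominates the operator norm. By Lemma~\ref{lem:rep}(ii) we may take $b=2m\sqrt{d_\phi}$. Take $\omega=1$ and $x=\log(4(|\calP|+1)/\delta)$, so that the failure probabilities sum to $\delta/2$. All of $b$, $v$ and $x$ are at most $\poly(\mathsf p)$, so the burn-in gives $2vx/K\le\eta^2/4$.
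\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}
\textbf{(a) Comparison with zero.}
Let $c=T\sigma_w^{-2}C_{\loja}^{-1/\alpha}$, and suppose \eqref{eq:event} holds with $\eta\le cr^{1/\alpha}/4$. The Lojasiewicz condition, Lemma~\ref{lem:rep} and $\bar\ell(\hat\Delta)\le\bar\ell(0)=0$ give
\[
c\norm{\hat\Delta}^{1/\alpha}\le\hat\Delta^\top(\E\Gamma)(\hat\Delta)\,\hat\Delta\le\bar\ell(\hat\Delta)+\eta\norm{\hat\Delta}^2+2\eta\norm{\hat\Delta}\le\eta\norm{\hat\Delta}^2+2\eta\norm{\hat\Delta}.
\]
Suppose $\norm{\hat\Delta}>r$. Dividing by $\norm{\hat\Delta}^2$ and using $1/\alpha\ge2$ and $r\le1$, we get $cr^{1/\alpha-2}\le3\eta/r^2$. This contradicts the choice of $\eta$, so $\norm{\hat\Delta}\le r$. Lemma~\ref{lem:ulln} with $\eta=cr^{1/\alpha}/4$ now proves (a).

\medskip\noindent
\textbf{(b) Comparison with the Newton step.}
The largest eigenvalue of $\calI^{-1/2}A\calI^{-1/2}$ is at most its trace $V$. Thus
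\begin{equation}\label{eq:order}
aI\preceq A\preceq V\calI\preceq VL^2I .
\end{equation}
Put $\kappa=a\zeta^2/(9V)$, replace $r$ by $\min\{r,\kappa/(2m)\}$, and let $\eta=\min\{cr^{1/\alpha}/4,\ \kappa/2,\ ar/V\}$. Then $1/\eta$ is polynomially bounded in the quantities listed in (b), so \eqref{eq:event} holds with probability at least $1-\delta$. We work on this event.

By the argument for (a), $\norm{\hat\Delta}\le r$. The Newton step $z=\calI^{-1}\bar s$ satisfies $\norm z\le V\eta/a\le r$ by \eqref{eq:order}, so $z\in\calD$. For $\norm\Delta\le r$, Lemma~\ref{lem:rep} gives $\norm{\bar\Gamma(\Delta)-\calI}\le\eta+mr\le\kappa$. Completing the square in Lemma~\ref{lem:rep}(i) yields
\[
\Big|\bar\ell(\Delta)-\big(\norm{\Delta-z}_\calI^2-\norm z_\calI^2\big)\Big|\le\kappa\norm\Delta^2\qquad\text{for }\norm\Delta\le r .
\]
So $\bar\ell(\hat\Delta)\le\bar\ell(z)$ implies $\norm{\hat\Delta-z}_\calI^2\le\kappa(\norm{\hat\Delta}^2+\norm z^2)$. By \eqref{eq:order} and the choice of $\kappa$,
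\[
\norm{\hat\Delta-z}_A\le\frac\zeta3\big(\norm{\hat\Delta}_A+\norm z_A\big),\qquad\text{and hence}\qquad\norm{\hat\Delta}_A\le\frac{1+\zeta/3}{1-\zeta/3}\norm z_A\le(1+\zeta)\norm z_A .
\]

It remains to bound $\norm z_A$, which equals $\norm{\bar Y}$ for $Y=A^{1/2}\calI^{-1}s$. By Lemma~\ref{lem:rep}(iii), $\E Y=0$ and $\E\norm Y^2=V$. By \eqref{eq:order}, $\norm Y^2\le Vs^\top\calI^{-1}s\le V^2M^2/a$. Apply Lemma~\ref{lem:bern} with $b=VL^2/\sqrt a$, $x=\log(1/\delta)$ and $\omega=\zeta V\ge\zeta a/L^2$. With probability at least $1-2\delta$,
\[
\norm z_A^2\le2(1+\zeta)\frac VK\log\frac1\delta .
\]
A union bound with \eqref{eq:event} proves (b).
\end{proof}

\section{Results for Smooth Nonlinear Systems}\label{app:smooth}

All three parts of Lemma~\ref{lem:smooth} come from one calculation. Consider the system with parameter $\psi$ and deterministic feedback $u_t=u_t(x_{1:t})$. The trajectory $x=x_{2:T+1}\in\R^n$ has density $p(w)\propto e^{-\norm w^2/2}$, where
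\[
w=\sigma_w^{-1}\big(x_{t+1}-f(x_t,u_t;\psi)\big)_{t\le T}
\]
and the normalizing constant depends only on $n$ and $\sigma_w$. Under this density $w\sim\calN(0,I_n)$.

\begin{lemma}\label{lem:diff}
Let $\psi$, the feedback, and a real function $h(x)$ depend on a variable $y$ in an open set. Let $k\in\{1,2,3\}$ and $\Lambda\ge1$. Suppose that for each fixed $x$, the $y$-derivatives of $h$ and $w$ of orders $1,\dots,k$ exist and have norm at most $\Lambda$. Suppose also that $\int h^2p(w)\,dx\le\Lambda$ for all $y$. Then $G(y)=\int h\,p(w)\,dx$ is $k$ times differentiable, and $\norm{D^kG}\le\poly(\Lambda,n)$.
\end{lemma}

\begin{proof}
By the product and chain rules, the $y$-derivatives of $h\,p(w)$ of order at most $k$ are bounded by
\begin{equation}\label{eq:env}
\poly(\Lambda)\,(1+|h|)\,(1+\norm w)^3\,p(w).
\end{equation}
By Cauchy--Schwarz and Gaussian moments, the integral of \eqref{eq:env} is at most $\poly(\Lambda,n)$.

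To justify differentiating under the integral, fix $y_0$ and let $h_0,w_0$ be the values of $h,w$ there. On a ball about $y_0$ of radius at most $1/\Lambda$, we have $|h-h_0|\le1$ and $\norm{w-w_0}\le1$. On that ball \eqref{eq:env} is at most a constant times $(1+|h_0|)(1+\norm{w_0})^3e^{\norm{w_0}}p(w_0)$. This function is integrable, again by Cauchy--Schwarz, so dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $y=(\phi,\psi)$, with both components in the open ball of radius $r_0$ about $\phi^\star$. Take $u_t=\pi_t^{\theta^\star(\phi)}(x_{1:t})$ and let $h$ be the total cost, so that $G(\phi,\psi)=\calJ_\psi(\phi)$. By Assumptions~\ref{as:dyn}--\ref{as:ce} and the chain rule, Lemma~\ref{lem:diff} applies with $k=3$ and $\Lambda=\poly(T,L_f,L_\theta,L_{\cost},L_{\pi^\star},\sigma_w^{-1})$. Thus $\norm{D^3G}\le\poly(\Lambda,n)$. Since $\calH(\phi)$ is a block of $\nabla^2G(\phi,\phi)$, this gives \eqref{eq:Hlip}. The function $G(\cdot,\phi^\star)$ is minimized at $\phi^\star$, so its gradient vanishes there, and Taylor's theorem gives \eqref{eq:cost}.

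For \eqref{eq:Flip}, fix a unit vector $v$ and the seed of $\pi$. Let $y=\psi$ and $h=\sigma_w^{-2}\sum_t\norm{D_\phi f(x_t,u_t;\psi)v}^2$. The feedback does not depend on $y$, so $|h|\le L^2$, $\norm{D_yh}\le2L^2$ and $\norm{D_yw}\le L$. By Lemma~\ref{lem:diff} with $k=1$, the function $G$ is $\poly(L,n)$-Lipschitz. So is its average over the seed, which is $v^\top\FI^\pi(\psi)v$. Taking the supremum over $v$ gives \eqref{eq:Flip}.
\end{proof}

\section{Proof of the Main Excess Cost Bound, Theorem~\ref{thm:main}}

Let $A=\calH(\phi^\star)+\nu I\succeq aI$. By \eqref{eq:order} and Assumption~\ref{as:pe},
\[
a/L^2\le V^\star\le d_\phi(\norm{\calH(\phi^\star)}+\nu)/\mu .
\]
Set
\[
\zeta=\frac\rho{14},\qquad r=\min\Big\{1,\ \frac{r_0}2,\ \frac{a\zeta}{24\,C_0(1+V^\star)}\Big\}.
\]
Then $V^\star$, $1/\zeta$ and $1/r$ are polynomially bounded in the quantities listed in \eqref{eq:burn}. We first show that a coarse estimate of accuracy $r$ is enough for the design step.

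\begin{lemma}\label{lem:design}
If $\norm{\hat\phi^--\phi^\star}\le r$, then $V^{\pi_{\exp}}(\phi^\star)\le(1+\zeta)^2(1+\varepsilon)V^\star$.
\end{lemma}

\begin{proof}
Fix $\pi\in\Pi_{\exp}$, and let $\phi_1,\phi_2$ be $\phi^\star,\hat\phi^-$ in either order. We claim that
\begin{equation}\label{eq:transfer}
V^\pi(\phi_1)\le4V^\star\quad\Longrightarrow\quad V^\pi(\phi_2)\le(1+\zeta)V^\pi(\phi_1).
\end{equation}
Write $A_i=\calH(\phi_i)+\nu I$ and $\calI_i=\FI^\pi(\phi_i)$. By Lemma~\ref{lem:smooth}, $\norm{A_1-A_2}$ and $\norm{\calI_1-\calI_2}$ are at most $C_0r$. In particular $A_1\succeq\frac a2I$. As in \eqref{eq:order}, the hypothesis of \eqref{eq:transfer} gives $\calI_1\succeq A_1/(4V^\star)\succeq\frac a{8V^\star}I$. By the choice of $r$,
\[
A_2\preceq A_1+C_0rI\preceq(1+\zeta/3)A_1,\qquad\calI_2\succeq\calI_1-C_0rI\succeq(1-\zeta/3)\calI_1 .
\]
Since $\frac{1+\zeta/3}{1-\zeta/3}\le1+\zeta$, the claim follows.

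Applying \eqref{eq:transfer} with $\phi_1=\phi^\star$ along a minimizing sequence for $V^\star$ gives $\inf_\pi V^\pi(\hat\phi^-)\le(1+\zeta)V^\star$. Therefore $V^{\pi_{\exp}}(\hat\phi^-)\le(1+\varepsilon)(1+\zeta)V^\star\le4V^\star$. Now apply \eqref{eq:transfer} to $\pi_{\exp}$ with $\phi_1=\hat\phi^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:id}(a) and \eqref{eq:burn}, $\norm{\hat\phi^--\phi^\star}\le r$ with probability at least $1-\delta/4$. Condition on any first-stage data for which this holds. The second stage then consists of $K=\lfloor(1-\gamma)N\rfloor$ independent episodes of the fixed policy $\pi_{\mix}$.

Prediction error and Fisher information are linear under mixing, so
\[
\ER_{\pi_{\mix}}\ge\gamma\,\ER_{\pi^0},\qquad\FI^{\pi_{\mix}}(\phi^\star)\succeq(1-\gamma)\FI^{\pi_{\exp}}(\phi^\star).
\]
The first inequality shows that $\pi_{\mix}$ is $(C_{\loja}\gamma^{-\alpha},\alpha)$-Lojasiewicz. The second, with Lemma~\ref{lem:design}, shows that
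\[
V\triangleq V^{\pi_{\mix}}(\phi^\star)\le\frac{(1+\zeta)^2(1+\varepsilon)}{1-\gamma}V^\star\le12V^\star .
\]
Hence \eqref{eq:burn} implies the burn-in of Theorem~\ref{thm:id}(b) with $\delta/4$ in place of $\delta$, uniformly over the conditioning. It also ensures $K\ge1/\zeta$, so that $(1+\zeta)K\ge(1-\gamma)N$.

With conditional probability at least $1-3\delta/4$, both conclusions of Theorem~\ref{thm:id}(b) hold for $\hat\phi^+$. Combining them with \eqref{eq:cost} and $C_0r\le a\zeta/2$ gives
\[
\calJ(\hat\pi,\phi^\star)-\calJ_{\phi^\star}(\phi^\star)\le\frac{1+\zeta}2\norm{\hat\phi^+-\phi^\star}_A^2\le(1+\zeta)^4\frac VK\log\frac4\delta\le\frac{(1+\zeta)^7(1+\varepsilon)}{(1-\gamma)^2}\,\frac{V^\star}N\log\frac4\delta .
\]
Since $(1+\zeta)^7\le e^{\rho/2}\le1+\rho$, this proves \eqref{eq:main}, with total failure probability at most $\delta$.

Finally, convexity gives $(1-\gamma)^{-2}\le1+6\gamma$ on $[0,\frac12]$. Thus $2(1-\gamma)^{-2}\le4(1+4\gamma)$, and \eqref{eq:main} with $\rho=1$ implies \eqref{eq:orig}.
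\end{proof}

\end{document}
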